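# A Short Proof of Type-I Error Control for Conditional Independence Testing with Non-Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of uniformly asymptotic Type-I error control for the conditional independence test of Wieck-Sosa, Haddad, and Ramdas [WHR24]. The proof compares the statistic directly with its bootstrap version. It invokes no strong Gaussian approximation theorem and uses no long-run covariance matrices. It covers all statistics, dimensions, and regression rates permitted by the original theorem, without the assumptions on smoothness in time, eigenvalues, and exponential moments. The original statement needs two repairs. Its offset condition cannot be satisfied as printed, and we replace it with a weaker one. Its proof also uses a conditional independence of whole trajectories, which we make explicit. An example shows that the repaired theorem is false under the pointwise null hypothesis alone.

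# 1 Introduction

The generalized covariance measure of Shah and Peters [SP20] tests conditional independence by summing products of regression residuals. Wieck-Sosa, Haddad, and Ramdas [WHR24] adapt it to a single realization of a non-stationary time series of growing dimension. Their main result, Theorem 2.1, states that a moving-window bootstrap calibrates the test uniformly over a collection of null distributions. For a related Granger-type test, see Shi and Shah [SS26].

The proof in [WHR24] rests on three results of Mies and Steland [MS22]. The first couples the partial sums with a Gaussian process built from local long-run covariances. It relies on the Wasserstein central limit theorem that Eldan, Mikulincer, and Zhai [EMZ20] obtain by martingale embedding. The second estimates those covariances, and the third couples Gaussian processes with similar covariances. A further calculation carries the regression errors through the covariance estimator. The later version [WHR25], which has different hypotheses on the regressions, uses the same main ingredients. We know of no simpler route in the literature.

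Several of these ingredients have since been refined. Mies [Mie24] weakens the dependence condition in the strong approximation. Fang et al. [Fan+26] prove sharp Wasserstein bounds for independent sums using the Föllmer process and Hermite expansions. See Liu, Yang, and Zhou [LYZ25] and Palm and Nagler [PN25] for other bootstrap theory under non-stationarity.

**Our contributions and paper outline.** Three observations shorten the proof. First, the bootstrap process is linear in the data. One application of Doob's inequality therefore handles both the regression errors and the reduction to independent blocks. Second, on long intervals the bootstrap covariance can be compared with the actual covariance of the sum, so no local stationary approximation is needed. Third, Lindeberg's elementary method is accurate enough for this comparison, and it handles non-Gaussianity and covariance error in a single coupling.

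Section 2 states the theorem and compares it with the original. Section 3 gives the counterexample, and Section 4 discusses scope and the origin of the techniques. The proofs are in Sections A–C. Beyond basic probability, they use only three classical facts, stated at the start of Section C.

## 1.1 Setting and notation

For sample size $n$, relabel the usable times as $[T]=\{1,\dots,T\}$, where $T\to\infty$. Each index $m\in[M]$ selects a dimension and a time-offset of each of $X$ and $Y$, giving scalars $X_{t,m}$ and $Y_{t,m}$. The covariate vector at time $t$ is $Z_t$, and $\boldsymbol Z$ is the whole covariate trajectory. The distribution $P$ ranges over a collection $\mathcal P_n$. We suppress dependence on $n$ and $P$, and $o_{\mathcal P}$ denotes convergence in probability uniformly over $\mathcal P_n$.

We write $|\cdot|$ for the Euclidean norm and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. The trace and Frobenius norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$. For a sequence $x=(x_t)_{t\in[T]}$ and an interval $I\subseteq[T]$, put

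$$\mu_I(x)=\max_{k\in I}\Big|\sum_{t\in I,\,t\le k}x_t\Big|,\qquad \mu(x)=T^{-1/2}\mu_{[T]}(x).$$

Constants implicit in $\lesssim$ and $O(\cdot)$ depend only on the constants $\beta$ and $K$ introduced below.

## 1.2 Two forms of conditional independence

The pointwise null hypothesis is

$$X_{t,m}\perp\!\!\!\perp Y_{t,m}\mid Z_t\quad\text{for all }t,m.\tag{1}$$

The null hypothesis for trajectories is

$$(X_{t,m})_t\perp\!\!\!\perp (Y_{t,m})_t\mid \boldsymbol Z\quad\text{for all }m.\tag{2}$$

The test in [WHR24] is introduced for (1). However, Step 1.2 of its proof conditions on the whole trajectories of $Y$ and $Z$, and then drops $Y$ from the conditioning. That step is justified by (2), a coordinatewise form of hypothesis (8) of that paper. It does not follow from (1).

# 2 The Testing Framework

We define the residuals in Subsection 2.1, list the assumptions in Subsection 2.2, and state the theorem in Subsection 2.3.

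## 2.1 Basic setup

Let $f_{t,m}(Z_t)=\mathbb E(X_{t,m}\mid Z_t)$ and $g_{t,m}(Z_t)=\mathbb E(Y_{t,m}\mid Z_t)$, with estimates $\hat f_{t,m}$ and $\hat g_{t,m}$. The errors and prediction errors are

$$\varepsilon_{t,m}=X_{t,m}-f_{t,m}(Z_t),\qquad \xi_{t,m}=Y_{t,m}-g_{t,m}(Z_t),$$
$$w^f_{t,m}=(f_{t,m}-\hat f_{t,m})(Z_t),\qquad w^g_{t,m}=(g_{t,m}-\hat g_{t,m})(Z_t).$$

The error products $R_t\in\mathbb R^M$ and residual products $\hat R_t\in\mathbb R^M$ have coordinates

$$R_{t,m}=\varepsilon_{t,m}\xi_{t,m},\qquad \hat R_{t,m}=(\varepsilon_{t,m}+w^f_{t,m})(\xi_{t,m}+w^g_{t,m}).$$

## 2.2 Theoretical framework

Fix $\beta>3/2$. We measure temporal dependence as in Wu [Wu05].

**Definition 1** (Functional dependence)**.** *A sequence $(x_t)$ is $(p,\Theta)$-dependent with iid inputs $(\eta_s)_{s\in\mathbb Z}$ if each $x_t\in L^p$ is a measurable function of $(\eta_s)_{s\le t}$ and*

$$\|x_t-x_t^{(t-h)}\|_p\le\Theta(1+h)^{-\beta},\qquad h\ge0.$$

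*Here $x_t^{(k)}$ is obtained by replacing $\eta_k$ with an independent copy.*

**Assumption 1** (Distribution-uniform dependence)**.** *There is a constant $K$ such that, for all $n$ and $P\in\mathcal P_n$:*

*(a) The vector sequence $R$ is $(4,K\sqrt M)$-dependent.*

*(b) Each sequence $(\varepsilon_{t,m})_t$ is $(2,K)$-dependent. Its inputs have components $\eta^Z_s$ such that $\boldsymbol Z$ is a function of $\eta^Z=(\eta^Z_s)_s$ and $\mathbb E(\varepsilon_{t,m}\mid\eta^Z)=0$. The same holds for $\xi$.*

Part (b) follows from Assumptions 1–3 of [WHR24]. Conditioning on the past of $\eta^Z$, as done there, is equivalent to conditioning on all of it because the inputs are independent. Part (a) follows from the coordinatewise bounds of their Assumption 3 by Minkowski's inequality. Here we refer all coordinates to one input sequence, as their Subsections 2.3 and E.1 do.

**Assumption 2** (Null hypothesis)**.** *We have $\mathbb ER_t=0$ for all $t$, and for each $m$,*

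$$(w^g_{t,m})_t\perp\!\!\!\perp(\varepsilon_{t,m})_t\mid\boldsymbol Z,\qquad (w^f_{t,m})_t\perp\!\!\!\perp(\xi_{t,m})_t\mid\boldsymbol Z.$$

Under (2), this holds for arbitrary regressions of $(X_{t,m})_t$ on $\boldsymbol Z$ and of $(Y_{t,m})_t$ on $\boldsymbol Z$, without sample splitting. The two independence statements are then immediate, and

$$\mathbb ER_{t,m}=\mathbb E\big[\mathbb E(\varepsilon_{t,m}\mid\boldsymbol Z)\,\mathbb E(\xi_{t,m}\mid\boldsymbol Z)\big]=0$$

by Assumption 1(b). Assumption 2 also holds under (1) if the regressions are trained on independent data.

## 2.3 The test

The statistic $S$ may be any function of a sequence that is 1-Lipschitz for $\mu$:

$$|S(x)-S(y)|\le\mu(x-y).\tag{3}$$

Choose a window length $1\le L\le T$, and let $\gamma_1,\dots,\gamma_T$ be iid standard normal and independent of everything else. Define

$$W_r(x)=L^{-1/2}\sum_{t=r-L+1}^r x_t,\qquad x^*_r=\gamma_rW_r(x),$$

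with $W_r(x)=0$ for $r<L$. Write $\mathbb P^*$ and $\mathbb E^*$ for integration over the $\gamma_r$ alone.

The cumulative covariance estimator of [WHR24] has increments $W_r(\hat R)W_r(\hat R)^\top$. Its bootstrap quantile is therefore exactly

$$a_\alpha=\inf\{a:\mathbb P^*(S(\hat R^*)>a)\le\alpha\}.$$

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $\tau=\tau_n>0$ satisfy*

$$\frac M{\tau^2}\Big[L^{-1/2}+\Big(\frac{ML}T\Big)^{1/4}\Big]\to0.\tag{4}$$

*Suppose that*

$$\max_{t,m}|w^f_{t,m}w^g_{t,m}|=o_{\mathcal P}\Big(\frac{\tau}{\sqrt{MT}}\Big),\qquad \max_{t,m}\big(|w^f_{t,m}|\vee|w^g_{t,m}|\big)=o_{\mathcal P}\Big(\frac\tau{\sqrt M}\Big).\tag{5}$$

*Then, for every $\alpha\in(0,1)$, all statistics $S=S_n$ satisfying (3), and all offsets $\nu=\nu_n\in[0,\alpha)$,*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\mathbb P_P\big(S(\hat R)>a_{\alpha-\nu}+\tau\big)\le\alpha.$$

The conclusion and the rates (5) are those of [WHR24], except that we need the rates only at the observed covariates. In place of (4), that paper assumes $\tau,\nu\to0$ and

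$$\nu\gg M\log T\,\big[(M/T)^{c}+\tau^{-2}(\varphi_{n,1}+\varphi_{n,2})\big].\tag{6}$$

Here $c>0$, and $\varphi_{n,1},\varphi_{n,2}$ are sums of positive terms with

$$\varphi_{n,1}\ge L^{-1/2}+(ML/T)^{1/4},\qquad \varphi_{n,2}\ge\tau^{1/2}M^{-1/4}.$$

By the second inequality, the right side of (6) is at least $M^{3/4}\tau^{-3/2}\log T$, which diverges. The printed theorem thus holds vacuously.

By the first inequality, (6) implies (4) even after $\varphi_{n,2}$ is deleted. Theorem 2.1 therefore covers every replacement of $\varphi_{n,2}$ by a nonnegative quantity. Condition (4) can be met whenever $M=o(T^{1/7})$, by taking $L\asymp(T/M)^{1/3}$ and letting $\tau\to0$ slowly enough.

# 3 A Counterexample Under the Pointwise Null

We show that Assumption 2 cannot be replaced by (1). Take $M=1$ and $T=n$. Let all the $X_t$ and $Z_t$ be independent and uniform on $[-1,1]$, and put $Y_t=X_{t-1}$. Then (1) holds and $f=g=0$. The processes are bounded, stationary, and of finite memory, and $R_t=X_tX_{t-1}$ has long-run variance $1/9$. Hence Assumptions 1–7 of [WHR24] hold.

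Choose $L=\lceil n^{1/3}\rceil$, $\tau=\nu=1/\log n$, and $S=\mu$. Set $\hat f_t=0$, and set $\hat g_t=-n^{-1/4}Y_{t+1}$ for $t<n$ and $\hat g_n=0$. These choices satisfy (4), (5), and (6) with $\varphi_{n,2}$ deleted. For $t<n$,

$$\hat R_t=X_tX_{t-1}+n^{-1/4}X_t^2,$$

so $S(\hat R)\ge(1/3+o_{\mathcal P}(1))\,n^{1/4}$.

On the other hand, $\|W_r(\hat R)\|_2\le1+n^{-1/4}\sqrt L$ is bounded. By the inequalities of Doob and Markov, $a_{\alpha-\nu}$ is bounded in probability. The test rejects with probability tending to one.

The later version [WHR25, Assumption 3.4] also imposes explicit conditions linking the errors to the inputs of the estimators.

# 4 Discussion and Future Work

The independence in Assumption 2 is used only for inequality (9) below. That inequality also follows from Doob's inequality if $\varepsilon$ is a martingale difference sequence for a filtration in which $w^g$ is predictable, and likewise for $\xi$ and $w^f$. The theorem therefore holds under (1) in that setting too. We have not treated the mean-square regression rates of [WHR25].

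Several devices in the proof come from earlier work. The expansion of the residual products follows Shah and Peters [SP20], and the multiplier form of the bootstrap is that of Zhou [Zho13]. Blocking on two scales, followed by blockwise coupling and Doob's inequality, is taken from Mies and Steland [MS22], who credit the coupling scheme to Csörgő and Révész. Splitting a covariance difference into positive and negative parts also appears there. Lemma C.1 is a weighted form of the martingale arguments of Wu [Wu05] and Liu, Xiao, and Wu [LXW13].

Lemma C.2 passes through an inequality between the Wasserstein and Zolotarev distances. It is due to Rio [Rio09] on the line and to Bołbotowski and Bouchitté [BB25] in all dimensions, and the latter suggest applying it to the multivariate central limit theorem. Their proof uses a second-order duality theorem. We give a direct proof based on the change of variables of Minty [Min62].

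## References

[BB25] Karol Bołbotowski and Guy Bouchitté. "Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$". In: *arXiv:2511.00232* (2025).

[Bur88] Donald L. Burkholder. "Sharp inequalities for martingales and stochastic integrals". In: *Astérisque* 157–158 (1988).

[EMZ20] Ronen Eldan, Dan Mikulincer, and Alex Zhai. "The CLT in high dimensions: quantitative bounds via martingale embedding". In: *The Annals of Probability* 48.5 (2020).

[Fan+26] Xiao Fang, Zi-Yao Su, Jiaxue Wang, and Xiaolin Wang. "Sharp Fourth-Moment Wasserstein CLT Bounds". In: *arXiv:2610.35354* (2026).

[LXW13] Weidong Liu, Han Xiao, and Wei Biao Wu. "Probability and moment inequalities under dependence". In: *Statistica Sinica* 23 (2013).

[LYZ25] Miaoshiqi Liu, Jun Yang, and Zhou Zhou. "Wasserstein and Convex Gaussian Approximations for Non-stationary Time Series of Diverging Dimensionality". In: *arXiv:2506.08723* (2025).

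[Mie24] Fabian Mies. "Strong Gaussian approximations with random multipliers". In: *arXiv:2412.14346* (2024).

[MS22] Fabian Mies and Ansgar Steland. "Sequential Gaussian approximation for nonstationary time series in high dimensions". In: *arXiv:2203.03237* (2022); *Bernoulli* 29.4 (2023).

[Min62] George J. Minty. "Monotone (nonlinear) operators in Hilbert space". In: *Duke Mathematical Journal* 29 (1962).

[PN25] Nicolai Palm and Thomas Nagler. "Uniform central limit theorems for non-stationary processes via relative weak convergence". In: *arXiv:2505.02197* (2025).

[Rio09] Emmanuel Rio. "Upper bounds for minimal distances in the central limit theorem". In: *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45 (2009).

[Roc70] R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[SP20] Rajen D. Shah and Jonas Peters. "The hardness of conditional independence testing and the generalised covariance measure". In: *The Annals of Statistics* 48.3 (2020).

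[SS26] Jieru Shi and Rajen D. Shah. "Conditional Independence Testing in Time Series". In: *arXiv:2609.20772* (2026).

[Vil03] Cédric Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[WHR24] Michael Wieck-Sosa, Michel F. C. Haddad, and Aaditya Ramdas. "Conditional Independence Testing for High-Dimensional Non-Stationary Nonlinear Time Series". Manuscript, May 22, 2024.

[WHR25] Michael Wieck-Sosa, Michel F. C. Haddad, and Aaditya Ramdas. "The dynamic generalized covariance measure for conditional independence testing with nonstationary time series". In: *arXiv:2504.21647* (2025).

[Wu05] Wei Biao Wu. "Nonlinear system theory: Another look at dependence". In: *Proceedings of the National Academy of Sciences* 102.40 (2005).

[Zho13] Zhou Zhou. "Heteroscedasticity and Autocorrelation Robust Structural Change Detection". In: *Journal of the American Statistical Association* 108 (2013).

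# A Distribution-Uniform Theory

For a random sequence $x$, define its bootstrap error by

$$\Delta(x)=\sup_F\ \mathbb E\,\big|\mathbb E^*F(x^*)-\mathbb EF(x)\big|,$$

where $F$ ranges over deterministic functions satisfying (3). Both results in this section are non-asymptotic.

## A.1 Stability of the bootstrap

**Lemma A.1.** *If $\|\mu_I(e)\|_2\le\delta\sqrt{|I|}$ for every interval $I$ with $|I|\ge L$, then $\Delta(x+e)\le\Delta(x)+3\delta$.*

*Proof of Lemma A.1*: The hypothesis gives $\mathbb E\mu(e)\le\delta$ and $\|W_r(e)\|_2\le\delta$. Doob's inequality, applied conditionally on $e$, yields

$$\mathbb E\mu(e^*)^2\le\frac4T\sum_r\mathbb E|W_r(e)|^2\le4\delta^2.$$

Since $(x+e)^*=x^*+e^*$, the claim follows from (3). □

## A.2 The bootstrap error

**Lemma A.2.** *If $R$ is a centered $(4,\Theta)$-dependent sequence in $\mathbb R^M$, then*

$$\Delta(R)\lesssim\Theta\big[L^{-1/4}+(ML/T)^{1/8}\big].$$

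*Proof of Lemma A.2*: By scaling, take $\Theta=1$. Let $R_t=\sum_hd_{t,h}$ be the decomposition in Lemma C.1 with $\mathcal H$ trivial. That lemma gives $\|\mu_I(R)\|_4\lesssim\sqrt{|I|}$, so $\Delta(R)\lesssim1$ by Lemma A.1 with $x=0$. We may therefore assume $\kappa:=(ML/T)^{1/2}\le1$.

Let $\ell=\lceil\sqrt L\rceil$, and let $b$ be the least multiple of $\ell$ with $b\ge\kappa T$. Then

$$\ell\le L\le b\le2\kappa T,\qquad ML/b\le\kappa.$$

Cut $[T]$ into consecutive *blocks* of length $\ell$, and also into consecutive *cells* of length $b$. The last block and the last cell may be shorter. Each cell is a union of blocks, and there are at most $3T/b$ cells.

**Step 1 (Independent Blocks):** Let $j(t)\in[\ell]$ be the position of $t$ in its block, and put

$$\tilde R_t=\sum_{h<j(t)}d_{t,h}=\mathbb E\big(R_t\mid\eta_{t-j(t)+1},\dots,\eta_t\big).$$

Different blocks of $\tilde R$ are independent. By Lemma C.1, for every interval $I$ and every $r$,

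$$\|\mu_I(\tilde R)\|_4\lesssim\sqrt{|I|},\qquad\|W_r(\tilde R)\|_4\lesssim1.\tag{7}$$

An interval $I$ with $|I|\ge L$ meets at most $3|I|/\ell$ blocks, so it contains at most $3h|I|/\ell$ times with $j(t)\le h$. Lemma C.1 with weights $\mathbf 1\{j(t)\le h\}$ gives

$$\|\mu_I(R-\tilde R)\|_2\lesssim\sum_{h\ge0}(1+h)^{-\beta}\sqrt{h|I|/\ell}\lesssim L^{-1/4}\sqrt{|I|},$$

because $\beta>3/2$. By Lemma A.1, it remains to bound $\Delta(\tilde R)$. From now on, $W_r=W_r(\tilde R)$ and $I$ denotes a cell.

**Step 2 (Reduction to Cell Sums):** Let $\Pi x$ be the sequence that equals $\sum_{t\in I}x_t$ at the last time of each cell $I$ and vanishes elsewhere. Then $\mu(x-\Pi x)\le T^{-1/2}\max_I\mu_I(x)$.

We have $\|\mu_I(x)\|_4\lesssim\sqrt b$ for $x=\tilde R$ by (7). The same holds for the martingale difference sequence $x=\tilde R^*$ by (7) and (10). In both cases,

$$\mathbb E\mu(x-\Pi x)\le T^{-1/2}\Big(\sum_I\mathbb E\mu_I(x)^4\Big)^{1/4}\lesssim(b/T)^{1/4}\lesssim\kappa^{1/4}.$$

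Up to this error, we may replace $F$ by $F\circ\Pi$, which depends only on the cell sums. The cell sums $U_I$ of $\tilde R$ are independent, and we denote their covariances by $A_I$. Given the data, the cell sums of $\tilde R^*$ are independent with laws $\mathcal N(0,B_I)$, where $B_I=\sum_{r\in I}W_rW_r^\top$.

**Step 3 (Covariance Comparison):** The vectors $W_r$ and $W_s$ are independent when $|r-s|\ge2L$. Hence (7) gives

$$\mathbb E\|B_I-\mathbb EB_I\|_{\rm tr}\le\big(M\,\mathbb E\|B_I-\mathbb EB_I\|_F^2\big)^{1/2}\lesssim\sqrt{MbL}.$$

To compute the mean, let $C_t$ be the covariance of the sum of $\tilde R$ over the block ending at $t$, with $C_t=0$ if no block ends there. Then $A_I=\sum_{t\in I}C_t$ and $\operatorname{tr}C_t\lesssim\ell$. A window cuts at most two blocks. By independence and (7), for $r\ge L$,

$$\Big\|\mathbb EW_rW_r^\top-\frac1L\sum_{t=r-L+1}^rC_t\Big\|_{\rm tr}\lesssim\frac\ell L.$$

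Sum over $r\in I$ with $r\ge L$. Each $C_t$ receives a total weight in $[0,1]$. This weight equals $\mathbf 1\{t\in I\}$ unless $t$ is within $L$ of an endpoint of $I$. There are $O(L/\ell)$ such block ends, so $\|\mathbb EB_I-A_I\|_{\rm tr}\lesssim b\ell/L+L$. Consequently,

$$\frac1T\sum_I\mathbb E\|B_I-A_I\|_{\rm tr}\lesssim\sqrt{\frac{ML}b}+\frac\ell L+\frac Lb\lesssim\kappa^{1/2}+L^{-1/2}.\tag{8}$$

**Step 4 (Coupling):** Fix the data, and hence the matrices $B_I$. On an auxiliary space, use Lemma C.2 to couple a copy $U_I'$ of $U_I$ with $V_I\sim\mathcal N(0,B_I)$, independently over cells. Each $U_I$ is a sum of at most $b/\ell$ independent centered block sums, whose third absolute moments are $O(\ell^{3/2})$ by (7). Writing $\mathbb E'$ for expectation on the auxiliary space, we obtain

$$
\begin{aligned}
\big|\mathbb E^*F(\Pi\tilde R^*)-\mathbb EF(\Pi\tilde R)\big|^2
&\overset{\rm(i)}\le\frac4T\sum_I\mathbb E'|U_I'-V_I|^2\\
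&\overset{\rm(ii)}\lesssim\Big(\frac{M\ell}b\Big)^{1/3}+\frac1T\sum_I\|B_I-A_I\|_{\rm tr}.
\end{aligned}
$$

Here (i) uses (3) and Doob's inequality for the independent centered vectors $U_I'-V_I$, and (ii) is the bound of Lemma C.2. By the weighted arithmetic–geometric mean inequality,

$$(M\ell/b)^{1/3}\lesssim(\kappa L^{-1/2})^{1/3}\le\kappa^{1/2}+L^{-1/2}.$$

Take expectations, apply (8), and take square roots. Together with Step 2, this gives $\Delta(\tilde R)\lesssim\kappa^{1/4}+L^{-1/4}$. □

# B Proof of Theorem 2.1

It suffices to prove the bound along an arbitrary sequence $P_n\in\mathcal P_n$.

**Step 1 (Bias Terms):** Coordinatewise,

$$\hat R-R=w^fw^g+w^g\varepsilon+w^f\xi.$$

For $\delta>0$, clip the product $w^fw^g$ at $\pm\delta\tau/\sqrt{MT}$. In the other two terms, clip $w^g$ and $w^f$ at $\pm\delta\tau/\sqrt M$. Call the resulting sum $e$. By (5), we can choose a deterministic $\delta=\delta_n\to0$ such that, with probability tending to one, no clipping occurs. On that event, $\hat R$ and $R+e$ give the same statistic and the same critical value. We may thus assume $\hat R=R+e$.

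Fix a coordinate $m$ and an interval $I$. The clipped product contributes at most $|I|\delta\tau/\sqrt{MT}\le\delta\tau\sqrt{|I|/M}$ to $\mu_I(e_{\cdot,m})$.

Let $\bar w$ be the clipped version of $w^g$. By Assumption 2, $(\bar w,\varepsilon)$ has the same law as $(\omega(\boldsymbol Z,\upsilon),\varepsilon)$. Here $\omega$ is a measurable map obeying the same bound as $\bar w$, and $\upsilon$ is a uniform variable independent of the inputs. Condition on $\upsilon$ and apply Lemma C.1 with $\mathcal H=\sigma(\eta^Z)$ and $c_{t,h}=\omega_t(\boldsymbol Z,\upsilon)$. This yields

$$\|\mu_I(\bar w\varepsilon)\|_2\lesssim\delta\tau\sqrt{|I|/M}.\tag{9}$$

The third term is symmetric. Summing squares over the coordinates gives $\|\mu_I(e)\|_2\lesssim\delta\tau\sqrt{|I|}$. Lemmas A.1 and A.2 and condition (4) now imply

$$\Delta(\hat R)\lesssim\delta\tau+\sqrt M\big[L^{-1/4}+(ML/T)^{1/8}\big]=o(\tau).$$

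**Step 2 (Calibration):** Fix $\alpha'\in(\alpha,1)$, and choose a deterministic $q=q_n$ with

$$\mathbb P(S(\hat R)>q)\le\alpha'\le\mathbb P(S(\hat R)\ge q).$$

The function $F=\min\{\tau,(S-q+\tau)_+\}$ satisfies (3), and

$$\tau\mathbf 1\{S\ge q\}\le F\le\tau\mathbf 1\{S>q-\tau\}.$$

By Step 1 and Markov's inequality,

$$\mathbb P^*(S(\hat R^*)>q-\tau)\ge\frac{\mathbb E^*F(\hat R^*)}\tau=\frac{\mathbb EF(\hat R)}\tau+o_{\mathbb P}(1)\ge\alpha'+o_{\mathbb P}(1).$$

Hence $a_{\alpha-\nu}\ge a_\alpha\ge q-\tau$ with probability tending to one. On this event, rejection implies $S(\hat R)>q$. The rejection probability is therefore at most $\alpha'+o(1)$. Letting $\alpha'\downarrow\alpha$ completes the proof. □

# C Auxiliary Lemmas

We use the following classical facts.

1. **Burkholder–Doob inequality** [Bur88]. For martingale differences $d_i$ in a Euclidean space and $p\in\{2,4\}$,
$$\Big\|\max_k\Big|\sum_{i\le k}d_i\Big|\Big\|_p\le C\Big(\sum_i\|d_i\|_p^2\Big)^{1/2}.\tag{10}$$
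The constant is absolute. The case $p=2$, with $C=2$, is Doob's inequality.

2. **Knott–Smith coupling** [Vil03, Theorem 2.12]. Any two laws on $\mathbb R^M$ with finite second moments have a coupling $(U,V)$ such that $V\in\partial\Phi(U)$ almost surely, for some proper lower semicontinuous convex function $\Phi$.

3. **Moreau's theorem** [Roc70, Theorem 31.5]. For such a $\Phi$, each $z$ has a unique decomposition $z=u+v$ with $v\in\partial\Phi(u)$. The function $E(z)=\min_y\{\Phi(y)+|z-y|^2/2\}$ is differentiable, with $\nabla E(z)=v$.

**Lemma C.1.** *Let $x$ be $(p,\Theta)$-dependent with inputs $\eta$, where $p\in\{2,4\}$. Let $\mathcal H=\sigma(\pi(\eta_s):s\in\mathbb Z)$ for a measurable, possibly constant, map $\pi$, and suppose $\mathbb E(x_t\mid\mathcal H)=0$. Define*

$$\mathcal G_k=\mathcal H\vee\sigma(\eta_s:s\ge k),\qquad d_{t,h}=\mathbb E(x_t\mid\mathcal G_{t-h})-\mathbb E(x_t\mid\mathcal G_{t-h+1}).$$

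*Then $x_t=\sum_{h\ge0}d_{t,h}$ in $L^p$. For uniformly bounded $\mathcal H$-measurable scalars $c_{t,h}$, the sequence $y_t=\sum_hc_{t,h}d_{t,h}$ satisfies, for every interval $I$,*

$$\|\mu_I(y)\|_p\lesssim\Theta\sum_{h\ge0}(1+h)^{-\beta}\Big(\sum_{t\in I}\|c_{t,h}\|_\infty^2\Big)^{1/2}.$$

*Proof of Lemma C.1*: Independence of the inputs gives $\mathbb E(x_t\mid\mathcal G_{t+1})=\mathbb E(x_t\mid\mathcal H)=0$. Martingale convergence gives $\mathbb E(x_t\mid\mathcal G_k)\to x_t$ as $k\to-\infty$. This proves the expansion.

The variable $x_t^{(k)}$ does not involve $\eta_k$, so it has the same conditional expectation given $\mathcal G_k$ as given $\mathcal G_{k+1}$. Taking $k=t-h$, we get

$$\|d_{t,h}\|_p\le2\|x_t-x_t^{(t-h)}\|_p\le2\Theta(1+h)^{-\beta}.$$

For fixed $h$, the terms $c_{t,h}d_{t,h}$ are martingale differences when $t$ is read in decreasing order. Every initial sum over $I$ is a difference of two terminal sums. Apply (10) for each $h$, and sum over $h$. □

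**Lemma C.2.** *Let $U=\sum_iy_i$ be a finite sum of independent centered vectors in $\mathbb R^M$, with covariance $A$ and $\Lambda=\sum_i\mathbb E|y_i|^3<\infty$. For every positive semidefinite $B$, there is a coupling of $U$ with $V\sim\mathcal N(0,B)$ such that*

$$\mathbb E|U-V|^2\le8M^{1/3}\Lambda^{2/3}+2\|A-B\|_{\rm tr}.$$

*Proof of Lemma C.2*: Define the Zolotarev distance $\zeta(U,V)=\sup_\psi|\mathbb E\psi(U)-\mathbb E\psi(V)|$, where $\psi$ ranges over functions with 1-Lipschitz gradient.

**Step 1 (From Test Functions to a Coupling):** Take the Knott–Smith coupling and put $\psi(z)=2E(z)-|z|^2/2$. By Moreau's theorem, $\nabla\psi(u+v)=v-u$ whenever $v\in\partial\Phi(u)$. For two such pairs, convexity gives $(u-u')\cdot(v-v')\ge0$, and hence

$$|(v-u)-(v'-u')|\le|(u+v)-(u'+v')|.$$

Thus $\nabla\psi$ is 1-Lipschitz. Let $D=V-U$. Expanding at $U+V$, where the gradient is $D$, gives

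$$\psi(2V)\ge\psi(U+V)+\tfrac12|D|^2,\qquad\psi(2U)\le\psi(U+V)-\tfrac12|D|^2.$$

Subtract and take expectations. Since $z\mapsto\psi(2z)/4$ also has 1-Lipschitz gradient, we obtain $\mathbb E|D|^2\le4\zeta(U,V)$.

**Step 2 (Two Gaussians):** Now let $\psi$ be any function with 1-Lipschitz gradient. For a centered random vector $N$, Taylor's formula gives

$$|\mathbb E\psi(z+N)-\psi(z)|\le\tfrac12\mathbb E|N|^2.\tag{11}$$

Let $G\sim\mathcal N(0,A)$. Because $A+(B-A)_+=B+(B-A)_-$, adding independent centered Gaussian vectors with covariances $(B-A)_+$ to $G$ and $(B-A)_-$ to $V$ produces the same law. Therefore (11) yields $\zeta(G,V)\le\frac12\|A-B\|_{\rm tr}$.

**Step 3 (Lindeberg Replacement):** We may assume $\Lambda>0$, since otherwise $U=G=0$. Let $\psi_\sigma(z)=\mathbb E\psi(z+\sigma\Gamma)$ with $\Gamma\sim\mathcal N(0,I_M)$. By (11), $|\psi_\sigma-\psi|\le M\sigma^2/2$. The Hessian of $\psi$ exists almost everywhere and has operator norm at most one. Differentiating the Gaussian density gives

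$$|\nabla^3\psi_\sigma(z)[v,v,v]|=\sigma^{-1}\big|\mathbb E\{\nabla^2\psi(z+\sigma\Gamma)[v,v]\,(\Gamma\cdot v)\}\big|\le|v|^3/\sigma.$$

Write $G=\sum_iG_i$ with independent $G_i\sim\mathcal N(0,\operatorname{Cov}y_i)$, independent of the $y_i$. Since $\mathbb E|G_i|^4\le3(\mathbb E|y_i|^2)^2$, we have $\mathbb E|G_i|^3\le3\mathbb E|y_i|^3$. Replace the $y_i$ by the $G_i$ one at a time. The Taylor terms of order at most two have equal expectations, so

$$|\mathbb E\psi_\sigma(U)-\mathbb E\psi_\sigma(G)|\le\frac1{6\sigma}\sum_i\big(\mathbb E|y_i|^3+\mathbb E|G_i|^3\big)\le\frac\Lambda\sigma.$$

Hence $\zeta(U,G)\le M\sigma^2+\Lambda/\sigma$, which equals $2M^{1/3}\Lambda^{2/3}$ at $\sigma=(\Lambda/M)^{1/3}$. The lemma follows from $\mathbb E|D|^2\le4\zeta(U,G)+4\zeta(G,V)$. □
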